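# Shortest experiments for certifying nonlinearity measures of finite-memory plants: a rate–distortion theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to exponential order, how many input-output samples are needed to guarantee that a plant stays within gain $\gamma$ of a linear model over long horizons, for all bounded inputs of non-negligible power. The prior knowledge consists of causality, time invariance, and bounds on the output, the incremental gain and the lag $m$. We consider noise-free data from any SISO finite-memory plant that meets the output and gain bounds strictly. For all but countably many $\gamma$ above its nonlinearity measure, the shortest certifying data set has length $\exp(mR^*(\gamma)+o(m))$ as $m\to\infty$, where $R^*$ is a rate–distortion function with an indefinite distortion. One plant-independent input attains this exponent. For linear plants and small $\gamma$, the exponent is governed by an $\mathcal H_\infty$ entropy integral.

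## I. Introduction

Robust control can be applied to a nonlinear plant once a linear model and a bound on its error are available. The smallest such bound is the nonlinearity measure of the plant [1]. Guaranteed bounds on gains and related properties can be inferred from experiments if a Lipschitz constant is known [2], [3]. Martin and Allgöwer [4] bound the nonlinearity measure through an envelope of the sampled graph, which they refine iteratively. Their guarantee covers one fixed horizon and a finite-dimensional input set.

The main obstacle to these methods is the amount of data [5]. Sharf [6] bounds the worst-case number of experiments for gain estimation by covering numbers. For scalar Lipschitz optimization, instance-dependent bounds are given in [7] and sharpened in [8]. In these results, the upper and lower bounds differ by a factor exponential in the dimension, and the unknown map has no dynamical structure. For linear systems, in contrast, time invariance and a known lag turn one finite trajectory into an infinite-horizon guarantee [9], and the universal inputs are the persistently exciting ones [10].

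In this paper, we ask how long an experiment must be if linearity is replaced by a bound $L$ on the incremental gain. We consider noise-free data, bounded signals, and a fixed finite-memory plant that meets the gain and output bounds strictly. Let $T_m(\gamma)$ be the least number of samples that certify the level $\gamma$ under the lag bound $m$. We prove

$$\lim_{m\to\infty}\tfrac1m\log T_m(\gamma)=R^*(\gamma)$$

at every continuity point of a rate–distortion function $R^*$. The lower bound holds even for experiments designed with full knowledge of the plant. The upper bound is attained by stopping a fixed input. Hence, iterative input selection cannot improve the exponent.

The difficult part is the lower bound. Kirszbraun's theorem [11] realizes any point of the envelope by a Lipschitz map, but this map need not be causal, time-invariant or of finite lag. We construct a system that has all three properties, reproduces the data and approximately follows a prescribed periodic trajectory, without exceeding $L$.

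Sections II and III state the problem and define $R^*$. Section IV proves the two bounds, and Section V evaluates the exponent for linear plants.

## II. Problem setup and definition of the certification length

Inputs take values in $I=[-1,1]$ and outputs in $[-A,A]$. We write $\mathbb W=I\times[-A,A]$ and $\|u\|_n^2=\sum_{t=1}^nu_t^2$. Experiments start from rest, that is, signals vanish for $t\le0$.

**Definition 1 (Prior knowledge).** The class $\mathcal N_m$ consists of all systems $S:u\mapsto y$ of the form

$$y_t=f(u_{t-m},\dots,u_t,y_{t-m},\dots,y_{t-1})\in[-A,A],\qquad f(0)=0,$$

that satisfy $\|Su-Su'\|_n\le L\|u-u'\|_n$ for all $u,u',n$. Nothing else is required of $f$.

**Assumption 2 (Plant).** The plant is $(Nu)_t=f_0(u_{t-m_0},\dots,u_t)$ with $f_0(0)=0$, $|f_0|\le A_0<A$, and incremental gain at most $L_0<L$.

The experimenter need not know $m_0$, $A_0$ or $L_0$. In proofs, we extend $N$ to real inputs by saturating them to $I$.

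Let $\mathcal G$ be a nonempty set of LTI models whose impulse responses form a compact subset of $\ell_1$. As in [4], small inputs are excluded. For fixed $\epsilon\in(0,1)$, put

$$\Phi(S,G)=\limsup_{n\to\infty}\ \max_{\|u\|_n^2\ge\epsilon^2n}\frac{\|Su-Gu\|_n}{\|u\|_n}.$$

The long-horizon nonlinearity measure is $\Phi_{\rm AE}=\min_{G\in\mathcal G}\Phi(N,G)$. The choice $\mathcal G=\{0\}$ gives the gain.

**Definition 3 (Certification length).** A finite set of finite trajectories of $N$ *certifies* $\gamma>0$ if some $G\in\mathcal G$ satisfies $\Phi(S,G)\le\gamma$ for every $S\in\mathcal N_m$ that reproduces them. The least total length of such a set is $T_m(\gamma)\in[1,\infty]$.

## III. The envelope as a distortion measure

Let $q(u,y)=L^2u^2-y^2$. For $u\in I^k$ and $w\in\mathbb W^k$, define

$$d(u,w)=\sum_{t=1}^kq\big((u_t,(Nu)_t)-w_t\big).$$

The experiment $u$ removes $w$ from the envelope of [4] exactly when $d(u,w)<0$. We regard $u$ as a codeword and $d$ as a distortion. By finite memory, starting the plant from a different past changes $d$ by at most a constant $C_d$.

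For a stationary process $W=(X,Y)$ with values in $\mathbb W$, the fixed-rate distortion–rate function [12], [13] is

$$D_W(R)=\liminf_{k\to\infty}\frac1k\ \inf_{\mathcal C\subset I^k,\ |\mathcal C|\le e^{kR}}\ \mathbb E\min_{u\in\mathcal C}d\big(u,(W_1,\dots,W_k)\big).$$

**Definition 4 (Certification rate).** Let $\mathcal B_G(\gamma)$ be the set of stationary processes with

$$\mathbb EX_0^2\ge\epsilon^2,\qquad \mathbb E(Y_0-(GX)_0)^2\ge\gamma^2\mathbb EX_0^2,\qquad \mathbb E\,q(W_0-W_j)\ge0\ \ \forall j.\tag{1}$$

Then

$$R^*(\gamma)=\inf_{G\in\mathcal G}\ \inf\{R\ge0:\ D_W(R)<0\ \ \forall W\in\mathcal B_G(\gamma)\}.$$

The first two conditions in (1) say that $W$ reaches the error level $\gamma$. The third says that $W$ is compatible with its own shifts. The function $R^*$ is nonincreasing, and we denote its right limit by $R^*(\gamma+)$.

## IV. The shortest certifying experiment

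### A. A universal input

Enumerate all finite codebooks $\mathcal C\subset I^k$, $k\ge1$, that have rational entries and contain the zero word.

**Algorithm 5 (Universal experiment).**

1. For each of the first $m$ codebooks, with word length $k$, write all concatenations of $\lceil(m+\sqrt m)/k\rceil+2$ of its words one after another. Call this signal the *list* of the codebook.
2. Apply the $m$ lists in one run, in order of increasing length.

This input depends only on $m$. Its analysis uses the weaving of trajectories known from linear systems [14].

**Theorem 6 (Upper bound).** Let Assumption 2 hold and $R>R^*(\gamma)$. For all large $m$, an initial part of this experiment of length at most $e^{mR}$ certifies $\gamma$.

*Proof.* Fix $R^*(\gamma)<R_1<R_2<R$, and choose $G$ with $D_W(R_1)<0$ on $\mathcal B_G(\gamma)$. For each $W$ in this set, there is an enumerated codebook with

$$|\mathcal C|\le e^{kR_2},\qquad \mathbb E\min_{u\in\mathcal C}d\big(u,(W_1,\dots,W_k)\big)<-C_d.\tag{2}$$

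Indeed, take $k$ large, round the entries and add the zero word. Condition (2) is weakly open in the law of $W$, and $\mathcal B_G(\gamma)$ is weakly compact. Thus, finitely many codebooks serve all $W$. Their lists have length at most $e^{mR_2+o(m)}$, so they are completed within $e^{mR}$ samples.

Let $S\in\mathcal N_m$ reproduce these samples. Let $u$ consist of zeros followed by words from one of these codebooks. Every window of $m+m_0+1$ samples of $u$ occurs in the experiment. Hence, so does every window of $m+1$ samples of $(u,Nu)$. Induction on time gives $Su=Nu$.

Suppose that $\Phi(S,G)\ge\gamma$. Choose trajectories $w^n$ of $S$, of lengths $n\to\infty$, that attain this value in the limit. Along a subsequence, their empirical laws under the shift converge to a stationary process $W$. It satisfies (1), where the third condition follows by comparing $w^n$ with its delayed copies.

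Take a codebook satisfying (2) for $W$. For some $\delta>0$ and all large $n$, one of the $k$ ways of cutting $w^n$ into words gives an average minimal distortion below $-C_d-\delta$. Let $u$ concatenate the minimizing codewords, after fewer than $k$ zeros. Since $Su=Nu$,

$$\sum_{t=1}^nq\big((u_t,(Su)_t)-w^n_t\big)\le-\delta n/k+O(1)<0.$$

This contradicts the incremental gain bound of $S$. ∎

### B. Extension of the data by a system of lag $m$

We first add a few auxiliary codewords. They ensure that a plant trajectory can match a given word better than the codebook at only a few positions.

**Lemma 7.** Let Assumption 2 hold and $\kappa,\rho>0$. There are a constant $B$ and, for large $p$, sets $\mathcal A_p\subset I^p$ with $|\mathcal A_p|\le e^{\rho p}$ and the following property. For every $\omega\in\mathbb W^p$ and every $z=(v,Nv)$ with real $v$, at most $B$ of any $p$ consecutive integers $r$ satisfy

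$$\sum_{j=1}^pq(z_{r+j}-\omega_j)<\min_{u\in\mathcal A_p}d(u,\omega)-\kappa p/16.\tag{3}$$

*Proof.* Saturating $v$ does not increase the left side, so assume $v_t\in I$. Fix a small $\alpha>0$ and then a large integer $n_0$. Let $\sigma$ be the cyclic delay on $\mathbb R^p$. Consider the operators

$$P=\frac1{n_0}\sum_{l=1}^{n_0}\sigma^{j_l},\qquad j_l\in[0,\alpha p]\text{ distinct}.$$

There are at most $p^{n_0}$ of them. Each has norm at most one and squared Frobenius norm $p/n_0$, so at most $p/(n_0\alpha^2)$ of its singular values exceed $\alpha$. Therefore, the union of the sets $P(\mathbb W^p)$ has an $O(\alpha\sqrt p)$-net of size at most $e^{\rho p/2}$ if $n_0$ is large. For each net point $\bar\omega$, put a minimizer of $d(\cdot,\bar\omega)$ and all its cyclic shifts into $\mathcal A_p$.

Suppose that (3) holds at $r+j_1,\dots,r+j_{n_0}$, and let $v^\circ=(v_{r+1},\dots,v_{r+p})$. The left sides of (3) equal $d(v^\circ,\sigma^{j_l}\omega)+O(\alpha p)$. Since $q$ is quadratic, the difference

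$$\frac1{n_0}\sum_ld(u,\sigma^{j_l}\omega)-d(u,P\omega)$$

does not depend on $u$. The minimizer $u$ for a net point near $P\omega$ satisfies $d(u,P\omega)\le d(v^\circ,P\omega)+O(\alpha p)$. Hence, for some $l$,

$$d(u,\sigma^{j_l}\omega)\le\min_{\mathcal A_p}d(\cdot,\omega)-\kappa p/16+O(\alpha p).$$

The left side is $d(\sigma^{-j_l}u,\omega)+O(1)$, and $\sigma^{-j_l}u\in\mathcal A_p$. This is a contradiction for small $\alpha$. Thus, $B=n_0\lceil1/\alpha\rceil$ suffices. ∎

From now on, let

$$p=m-\lceil\sqrt m\rceil,\qquad K=\lceil\log^2p\rceil.$$

Let $w=(x,y)$ be the periodic repetition of $K$ segments $\omega^1,\dots,\omega^K\in\mathbb W^p$. For each *phase* $i\in\mathbb Z/Kp\mathbb Z$, write $w^i_t=w_{t-i}$. Let $Q_{ij}(t)=q(w^i_t-w^j_t)$, and let $\bar Q_{ij}$ be its mean over a period.

**Theorem 8 (Extension).** Let Assumption 2 hold, and fix $\rho>0$ and $0<\kappa<\min\{1,A-A_0\}$. The following holds for all large $m$, uniformly in the data and in $w$. Let $\mathcal C$ consist of $\mathcal A_p$ and all length-$p$ windows of the data inputs, padded with zeros on the left. Put $d_k=\min_{u\in\mathcal C}d(u,\omega^k)/p$. If

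$$\bar d:=\frac1K\sum_kd_k\ge-\frac\kappa{16},\qquad\bar Q_{ij}\ge-\frac\kappa2\quad\forall i,j,\tag{4}$$

then some $S\in\mathcal N_m$ reproduces the data and, with $x$ applied from $t=1$, satisfies

$$\limsup_{n\to\infty}n^{-1/2}\|Sx-y\|_n\le3\sqrt\kappa.$$

*Proof.* The system mixes an internal copy of the plant with the shifts of $w$. The mixing weights follow slow projected gradient dynamics. Few weights are ever nonzero, so they can be stored in the output. Below, constants may depend on $N,L,A,\kappa,\rho$ only, and $o(1)$ refers to $m\to\infty$.

*Step 1: Construction.* Given weights $\lambda_i(t)\ge0$, put $\tau_t=1-\sum_i\lambda_i(t)$. For an input $u$, define the internal trajectory $z=(v,Nv)$ and a preliminary output $y^\circ$ by

$$\zeta_t:=(u_t,y_t^\circ)=\tau_tz_t+\sum_i\lambda_i(t)w^i_t.\tag{5}$$

The first component determines $v_t$, since Step 2 shows that $\tau_t>0$. Let $c_t=d_k-\bar d$ on segment $k$, and $c^i_t=c_{t-i}$. These sequences are bounded and have mean zero. Define

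$$\hat\pi_i(t)=-\tau_t\big[q(z_t-w^i_t)-c^i_t\big]-\frac12\sum_j\bar Q_{ij}\lambda_j(t)-\kappa\big(1+\lambda_i(t)\big).$$

A *block* $b$ consists of a phase $i$ and the $p$ instants during which $w^i$ runs through one segment. At each instant $K$ blocks end, one for each segment index. The weight $\lambda_i$ has a constant value $\lambda_b$ on $b$. On the next block $b'$ of the same phase, its value is

$$\lambda_{b'}=(a_b)_+,\qquad a_b=\lambda_b+\eta g_b,\qquad g_b=\frac1p\sum_{t\in b}\hat\pi_i(t),\qquad\eta=K^{-7}.\tag{6}$$

Initially, all weights vanish. Call $b$ *excited* if the mean of $q(z_t-w^i_t)-c^i_t$ over $b$ is below $-\kappa/8$. Call it *live* if it is excited or $\lambda_b>0$.

At rest and along the data, this mean is at least $\bar d-C_d/p\ge-\kappa/8$ as long as the weights vanish. Then $g_b<0$, so the weights stay zero, no completed block is live, and $y^\circ=Nu$. The construction is causal. It is also time-invariant, because delaying the input only relabels the phases.

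*Step 2: Few blocks are live.* By (4) and Lemma 7, at most $BK$ excited blocks end within any $p$ consecutive instants. Choose $C_0\ge1$ with $q(z_t-w^i_t)-c^i_t\ge-C_0$ for all real $v$, and put $\tau_{\min}=\kappa/(4C_0)$. Whenever $\tau_t\ge0$, (4) gives

$$\hat\pi_i(t)\le C_0\tau_t-3\kappa/4.\tag{7}$$

We prove by induction on time that, for every input,

$$\tau_t\ge\tau_{\min},\qquad g_b\le-\kappa/2\ \text{ for every unexcited block }b.\tag{8}$$

Assume the first claim up to time $t$ and the second for blocks ending before $t$. Then $z$ and $\hat\pi$ are bounded by a constant up to $t$.

Suppose that $\lambda_i(r)>0$ with $r\le t$, and let $j_{\max}=\lceil4/(\eta\kappa)\rceil$. For some $j\le j_{\max}$, the values $g_b$ of the last $j$ completed blocks of phase $i$ sum to at least $-\kappa j/4$. Indeed, if one of the last $j_{\max}$ blocks has zero weight, the sum from the latest such block is positive. Otherwise, the sum over all $j_{\max}$ blocks is at least $-1/\eta$.

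By (7) and (8), a fixed positive fraction of these $j$ blocks is excited. The bound on excited blocks therefore allows only $O(K)$ phases for each dyadic range of $j$. Hence, $O(K\log K)$ weights are positive at time $r$.

Only live blocks change a weight, each by $O(\eta)$. Thus, $\tau$ varies by $O(\eta K^2)$ over the last $p$ instants. An unexcited block ending at $t$ then has

$$g_b\le\kappa/8+O(\eta K^2)-3\kappa/4\le-\kappa/2.$$

If $\tau_t\ge2\tau_{\min}$, then $\tau_{t+1}\ge\tau_t-O(\eta K)\ge\tau_{\min}$. Otherwise, $\tau<3\tau_{\min}$ over the last $p$ instants, and no weight increases by (7). This proves (8). It also shows that

$$\text{any }p\text{ consecutive instants meet at most }K^2\text{ live blocks.}\tag{9}$$

*Step 3: The incremental gain.* We use the quadratic identity behind Kirszbraun's theorem. For a finitely supported signed measure $\mu$ of mass zero,

$$q\Big(\int a\,d\mu(a)\Big)=-\frac12\iint q(a-\tilde a)\,d\mu(a)\,d\mu(\tilde a).$$

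Consider two runs with finitely supported inputs. Mark the second by a tilde, and denote differences by $\delta$. Applying the identity to the difference of the two mixtures (5) gives

$$q(\delta\zeta_t)=\tau_t\tilde\tau_t\,q(\delta z_t)+\langle\delta\lambda(t),\delta\pi(t)\rangle,\tag{10}$$

where $\pi_i=-\tau q(z-w^i)-\frac12\sum_jQ_{ij}\lambda_j$. Moreover,

$$\pi_i=\hat\pi_i+\kappa(1+\lambda_i)+(M\lambda)_i-c^i,\qquad M_{ij}(t)=c^i_t-\tfrac12\big(Q_{ij}(t)-\bar Q_{ij}\big).\tag{11}$$

The entries of $M$ are bounded, have period $Kp$, and have mean zero.

Call a block live if it is live in either run. Let $J_b=\delta\lambda_{b'}-\delta\lambda_b$ and

$$\Sigma_v=\sum_t(\delta v_t)^2,\quad\Sigma_\lambda=p\sum_b(\delta\lambda_b)^2,\quad\Sigma_J=p\sum_bJ_b^2,\quad\Sigma_g=p\sum_{b\text{ live}}(\delta g_b)^2.$$

Convergence is justified at the end of this step. Summing (10) yields

$$\sum_tq(\delta\zeta_t)=\sum_t\tau_t\tilde\tau_tq(\delta z_t)+\kappa\Sigma_\lambda+p\sum_b\delta\lambda_b\,\delta g_b+\sum_t\langle\delta\lambda,M\delta\lambda\rangle.\tag{12}$$

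For the first term, take any set $E$ of instants. Replacing $\tilde v$ by $v$ outside $E-[0,m_0]$ shows that

$$\sum_{t\in E}(\delta(Nv)_t)^2\le L_0^2\sum_{t\in E-[0,m_0]}(\delta v_t)^2.$$

Integrate this over the superlevel sets of $\tau_t\tilde\tau_t$, which changes by $O(\eta K)$ per step. The first term is then at least $\big((L^2-L_0^2)\tau_{\min}^2-o(1)\big)\Sigma_v$.

For the third term, the projection in (6) satisfies $\delta\lambda_{b'}(\eta\,\delta g_b-J_b)\ge0$. Hence,

$$\delta\lambda_b\,\delta g_b\ge\frac{(\delta\lambda_{b'})^2-(\delta\lambda_b)^2}{2\eta}+\frac{J_b^2}{4\eta}-\eta(\delta g_b)^2.$$

For a block that is not live, $\delta\lambda_b=\delta\lambda_{b'}=0$, and the last summand can be omitted. By telescoping, the third term is at least $\Sigma_J/(4\eta)-\eta\Sigma_g$. Furthermore, $|\delta\hat\pi_i(t)|\le C(|\delta z_t|+\|\delta\lambda(t)\|_1)$, where $\|\cdot\|_1$ is the sum of absolute values over the phases. With (9) and Cauchy–Schwarz, this gives

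$$\Sigma_g\le CK^2\Sigma_v+CK^4\Sigma_\lambda.$$

For the fourth term, sum by parts. The partial sums of $M$ have entries of size $O(Kp)$. The term is therefore bounded in modulus by $CKp\sum|J_b||\delta\lambda_{\hat b}|$, summed over pairs of live blocks such that $\hat b$ contains the last instant of $b$ or the next instant. Each block occurs in $O(K^2)$ pairs. This gives the bound

$$CK^3\sqrt{\Sigma_J\Sigma_\lambda}\le\Sigma_J/(4\eta)+C^2\eta K^6\Sigma_\lambda.$$

Since $\eta=K^{-7}$, there is a constant $\beta>0$ such that

$$L^2\sum_t(\delta u_t)^2-\sum_t(\delta y^\circ_t)^2\ge\beta(\Sigma_v+\Sigma_\lambda).\tag{13}$$

To justify the infinite sums, first stop at time $n$. Incomplete blocks and summation by parts add an error of at most $C(m)\max_{|t-n|\le p}\|\delta\lambda(t)\|_1$, which is bounded in $n$. The truncated inequality therefore shows that all sums are finite. Consequently, the error tends to zero.

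*Step 4: Storing the weights in the output.* Put $\nu=\eta\kappa/4$ and $A_1=A-\kappa$. A block $b$ with segment index $k$ and last instant $r$ sends two messages.

| Time | Channel | Value | Gate |
|---|---|---|---|
| $r$ | $(k,1)$ | $(a_b+\nu)_+$ | $\min\{1,(a_b+2\nu)_+/\nu\}$ |
| $r+p$ | $(k,2)$ | $(a_b)_+$ | $\min\{1,(a_b+\nu)_+/\nu\}$ |

A positive value has gate one. The value of the first message determines the whole second message. By (8), a block that is not live has zero values and gates.

We transmit the messages by a superimposed code [15]. Choose $2K^4$ integers in $[1,\ell]$ whose nonzero differences are all distinct. The greedy construction gives $\ell=O(K^{12})$. Split them into $2K$ patterns of size $K^3$, one for each channel. A message occupies the pattern of its channel, translated by its sending time. Two different messages then share at most one instant.

Let $h_t$ be the sum of the values and $\chi_t$ the largest gate among the messages that occupy $t$. Define

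$$s_t=A_1(2\chi_t-1)+K^{-3}h_t,\qquad(Su)_t=\max\{\operatorname{sat}_{[-A_1,A_1]}(y^\circ_t),\,s_t\}.$$

By (9), $h_t=O(K^2)$, so the output lies in $[-A,A]$. Along the data, $s_t=-A_1$, and hence $Su=Nu$. For two runs, (9) gives

$$\sum_t(\delta s_t)^2\le C\nu^{-2}K^5\sum_{b\text{ live}}(\delta a_b)^2\le\frac{K^{O(1)}}p(\Sigma_v+\Sigma_\lambda).$$

Since $(\delta(Su)_t)^2\le(\delta y^\circ_t)^2+(\delta s_t)^2$, inequality (13) and causality show that $S$ has incremental gain at most $L$.

*Step 5: The lag.* Consider two runs whose inputs agree on $[t-m,t]$ and whose outputs agree on $[t-m,t-1]$. By construction,

$$((Su)_r-A_1)_+=K^{-3}h_r,$$

so $h$ agrees on $[t-m,t-1]$.

A message sent during $[t-m,t-\ell-1]$ has all its $K^3$ instants in this window. Only $O(K^2)$ of them are shared with other messages that are nonzero in either run. Its value is therefore the same in both runs.

For large $m$, we have $m\ge p+\ell+m_0$. The two kinds of messages thus determine $(a_b)_+$ for all blocks ending in $[t-m-p,t-\ell-1]$. This determines the weights, and hence $v$, on $[t-m,t-\ell]$. That interval contains the whole history needed to continue (5) and (6) up to time $t$.

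The continuation determines $y^\circ_t$ and the first messages sent during $[t-\ell,t-1]$. The second messages sent then are determined by first messages that are already known. Thus, $(Su)_t$ agrees in both runs. By time invariance, it is a fixed function of the window, and $S\in\mathcal N_m$.

*Step 6: Tracking.* Apply $u=x$. Let $\mathbf e$ be the unit vector of phase $0$. Identity (10) is algebraic, so it also holds when the second mixture has $\tilde\tau=0$ and $\tilde\lambda=\mathbf e$. With (11), it gives

$$-(y^\circ_t-y_t)^2=\langle\lambda-\mathbf e,\hat\pi\rangle+\kappa\langle\lambda-\mathbf e,\mathbf 1+\lambda\rangle+\frac12\sum_i\lambda_i\bar Q_{i0}+\langle\lambda-\mathbf e,M(\lambda-\mathbf e)\rangle.$$

The second term is at least $-\kappa$, and the third is at least $-\kappa/4$. Over one period, $\lambda$ varies by $O(\eta K^3)$ in $\ell_1$. Hence, the fourth term has mean $O(\eta K^3)$.

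For the first term, we use the regret estimate for projected gradient steps [16]. On a block of phase $i$,

$$(\lambda_b-\mathbf e_i)g_b\ge\frac{(\lambda_{b'}-\mathbf e_i)^2-(\lambda_b-\mathbf e_i)^2}{2\eta}-\frac\eta2g_b^2.$$

The last summand is needed only if $b$ is live or $i=0$. The long-run mean of the first term is therefore at least $-O(\eta K^2)$.

Altogether, the long-run mean of $(y^\circ_t-y_t)^2$ is at most $2\kappa$. Saturation changes the output by at most $\kappa$, and the messages affect a fraction $O(K^5/p)$ of the instants. The claim follows from $\sqrt{2\kappa}+\kappa+o(1)\le3\sqrt\kappa$. ∎

### C. The exact exponent

**Theorem 9 (Certification length).** Under Assumption 2, for every $\gamma>0$,

$$R^*(\gamma+)\le\liminf_{m\to\infty}\frac{\log T_m(\gamma)}m\le\limsup_{m\to\infty}\frac{\log T_m(\gamma)}m\le R^*(\gamma).$$

Moreover, $R^*(\gamma)<\infty$ for $\gamma>\Phi_{\rm AE}$. In particular, $T_m(\gamma)=\exp(mR^*(\gamma)+o(m))$ for all but countably many $\gamma>\Phi_{\rm AE}$.

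*Proof.* The upper bound is Theorem 6. For the lower bound, we may assume $R^*(\gamma+)>0$. Fix $\gamma<\gamma_1<\gamma_2$ and $0<R_1<R<R^*(\gamma_2)$. Consider any data set of length at most $e^{mR_1}$. Choose $\kappa$ in Theorem 8 with $3\sqrt\kappa/\epsilon<\gamma_2-\gamma_1$, and let $\rho=R/2$. For large $m$, the codebook $\mathcal C$ has at most $e^{pR}$ words.

Fix $G\in\mathcal G$. By Definition 4, some $W\in\mathcal B_G(\gamma_2)$ has $D_W(R)\ge0$. Draw $\omega^1,\dots,\omega^K$ as independent copies of $(W_1,\dots,W_p)$. Then $\mathbb E\bar d\ge-o(1)$, uniformly in the data.

Next, put $\Gamma=\mathbb E\,q(W_0-\mathbb EW_0)$. The single constant codeword with value $\mathbb EX_0$ shows that $\Gamma\ge D_W(R)\ge0$. A term of $\bar Q_{ij}$ that compares samples of different segments has expectation $2\Gamma$. A term that compares samples of the same segment has nonnegative expectation by (1). Hence, $\mathbb E\bar Q_{ij}\ge0$.

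Changing one segment changes $\bar d$ and $\bar Q_{ij}$ by $O(1/K)$, and $\bar Q_{ij}$ depends only on $i-j$. By the bounded differences inequality, (4) fails with probability at most $(Kp+1)e^{-cK}\to0$, for some $c>0$.

Since $G\in\ell_1$, the mean squares of $x$ and $y-Gx$ converge in probability to $\mathbb EX_0^2$ and $\mathbb E(Y_0-(GX)_0)^2$. Choose a realization with all these properties, and let $S$ be the system from Theorem 8. Setting a fraction $o(1)$ of the samples of $x$ to one makes its mean square exceed $\epsilon^2$. This changes both $Sx$ and $Gx$ by $o(1)$ in root mean square. Therefore,

$$\Phi(S,G)\ge\gamma_2-3\sqrt\kappa/\epsilon-o(1)>\gamma_1.$$

Apply this argument to each point of a finite $(\gamma_1-\gamma)$-net of $\mathcal G$. Since $\Phi(S,\cdot)$ is 1-Lipschitz on $\ell_1$, the data do not certify $\gamma$ for large $m$. This proves the lower bound.

Finally, let $\Phi_{\rm AE}<\gamma_0<\gamma$. Take a grid in $I$ that contains zero and has rounding error at most $(\gamma_0-\Phi_{\rm AE})\epsilon/(2L)$. Its list forces $S=N$ on all grid-valued inputs, so it certifies $\gamma_0$. The list has length $e^{O(m)}$. By the lower bound, $R^*(\gamma)\le R^*(\gamma_0+)<\infty$. ∎

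## V. Linear plants and an example

We now evaluate the cost of certifying that a linear plant is nearly linear. For its transfer function $\hat N$, put

$$\mathcal E=\frac1{4\pi}\int_{-\pi}^\pi\log\big(L^2-|\hat N(e^{\mathrm i\omega})|^2\big)\,d\omega.$$

Up to sign and normalization, this is the entropy integral of $\mathcal H_\infty$ control [17]. Let $h_\epsilon$ be the largest differential entropy of a variable in $I$ with second moment $\epsilon^2$, and let $c_\epsilon=\frac12\log(2\pi e\epsilon^2)-h_\epsilon$. Truncating a Gaussian shows that $c_\epsilon\to0$ as $\epsilon\to0$.

**Theorem 10 (Entropy integral).** Let $N\in\mathcal G$ be a linear plant satisfying Assumption 2. As $\gamma\to0$,

$$\log\frac1\gamma+\mathcal E-c_\epsilon-o(1)\le R^*(\gamma)\le\log\frac1\gamma+\mathcal E+o(1).$$

*Proof.* Let $N_k$ be the matrix of $N$ on horizon $k$, and let $V_k=(L^2\mathrm{Id}-N_k^\top N_k)^{1/2}$. The matrix $V_k^2$ is uniformly positive definite and differs from a Toeplitz matrix by bounded rank. Szegő's theorem gives $k^{-1}\log\det V_k\to\mathcal E$. With $\xi=u-x$ and $\Delta=y-N_kx$,

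$$d(u,(x,y))=\|V_k\xi\|^2+2\langle N_k\xi,\Delta\rangle-\|\Delta\|^2.\tag{14}$$

*Upper bound.* Fix $\alpha>0$ and put $R=\log(1/\gamma)+\mathcal E+\alpha$. We take $\theta>0$ small, then $\gamma$ small, and then $k$ large. The constants $C$ are independent of these three parameters. We seek a codeword with

$$d(u,(x,y))\le e^{-\alpha}\gamma^2\|x\|^2+C\theta\gamma^2k-(1-\theta)\|\Delta\|^2.\tag{15}$$

First, suppose that at least $\theta^3k$ entries of $x$ lie within $\sqrt\gamma$ of $\pm1$. Rounding $x$ to a grid of spacing $\theta\gamma$ gives (15). The number of possible results is at most $(C/(\theta\gamma))^k\gamma^{\theta^3k/2}$, which is below $e^{k(R-\alpha/4)}$.

Otherwise, let $r$ be the least multiple of $\theta$ with $r\ge\|x\|/\sqrt k+\theta$. Let $Z$ be uniform on the ellipsoid $\|V_kZ\|\le e^{-\alpha/2}\gamma r\sqrt k$. Its translate by $x$ lies in the ball of radius $r\sqrt k$ and fills a fraction $e^{-k(R-\alpha/2+o(1))}$ of it.

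Put $u=\operatorname{sat}_I(x+Z)$. Since $\mathbb EZ_t^2\le C\gamma^2$ and $\mathbb EZ_t^4\le C\gamma^4$,

$$\mathbb E\|\xi-Z\|^2\le C(\theta^3+\gamma)\gamma^2k.$$

By Markov's inequality and symmetry, with probability at least $1/4$ we have both $\|\xi-Z\|\le\theta\gamma\sqrt k$ and $\langle N_kZ,\Delta\rangle\le0$. Then (14) implies (15).

Draw $\lceil e^{k(R-\alpha/4)}\rceil$ uniform points from each of the $O(1/\theta)$ balls, saturate them, and add the grid points from the first case. This codebook has at most $e^{kR}$ words. It achieves (15) with probability tending to one, uniformly in $(x,y)$. Since $d/k$ is bounded, every $W\in\mathcal B_N(\gamma)$ satisfies

$$D_W(R)\le(e^{-\alpha}-1+\theta)\gamma^2\mathbb EX_0^2+C\theta\gamma^2<0.$$

*Lower bound.* Fix $\theta>0$. Choose $a$ with $|a|=A-A_0$ and $a\hat N(1)\le0$, and put $\varpi=(1+\theta)\gamma^2\epsilon^2/a^2$. Define $W$ as a mixture.

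- With probability $1-\varpi$, $X$ is i.i.d. with the symmetric law attaining $h_\epsilon$, and $Y=NX$.
- With probability $\varpi$, $X\equiv1$ and $Y\equiv\hat N(1)+a$.

The first and third conditions in (1) hold. If $G-N$ has impulse response $g$, then

$$\mathbb E(Y_0-(GX)_0)^2=(1-\varpi)\epsilon^2\sum_tg_t^2+\varpi\Big(a-\sum_tg_t\Big)^2.$$

Either $\sum g_t^2>4\gamma^2$, or compactness of $\mathcal G$ gives $\sum|g_t|=o(1)$. Thus, $W\in\mathcal B_G(\gamma)$ for all $G\in\mathcal G$ when $\gamma$ is small.

On the second component, $\xi\le0$ entrywise, so (14) gives $d\ge-a^2k-O(1)$. On the first, $d=\|V_k\xi\|^2+O(1)$. A codeword with at most $e^{kR}$ possible values leaves conditional entropy at least $k(h_\epsilon-R)$ in $(X_1,\dots,X_k)$. The Gaussian maximum-entropy bound yields

$$\frac k2\log\frac{2\pi e\,\mathbb E\|V_k\xi\|^2}k\ge k(h_\epsilon-R)+\log\det V_k.$$

Hence,

$$D_W(R)\ge(1-\varpi)\epsilon^2e^{2(\mathcal E-c_\epsilon-R)}-(1+\theta)\gamma^2\epsilon^2.$$

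The claim follows by letting $\gamma\to0$ and then $\theta\to0$. ∎

As an example, compare two plants of equal gain $g<L$, with $g<A$.

- For $y_t=gu_t$, we have $e^{\mathcal E}=\sqrt{L^2-g^2}$.
- For $y_t=g(u_t+u_{t-1})/2$, we have $e^{\mathcal E}=(L+\sqrt{L^2-g^2})/2$.

Take $L=1$ and $g=0.96$. For small $\epsilon$ and $\gamma$, the growth factor of the certification length per unit of lag is about $0.28/\gamma$ for the first plant and $0.64/\gamma$ for the second. Data are saved at the frequencies where the prior gain bound is nearly tight.

## VI. Conclusions

We identified the data length needed to certify a long-horizon nonlinearity measure with a source coding rate. For finite-memory plants, one fixed input attains the optimal exponent at all but countably many error levels, and only its stopping time depends on the plant.

The results are asymptotic in the lag bound, and they count samples rather than computation. The lower bound stores information in past outputs, so stronger priors on $f$ may permit shorter experiments. Such priors, measurement noise and plants with infinite memory are not covered here.
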